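# How many knots does a scale-aware model for spatial extremes need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale mixtures built from compactly supported kernels can be asymptotically dependent at short distances and asymptotically independent at long ones. In between, the class of a pair of sites depends on where the pair sits relative to the knots. We determine the cost of narrowing this intermediate band in the model of Shi, Zhang, Risser and Shaby, allowing any fixed kernels, any tail parameter surface and any asymptotically independent latent process. The domain is a bounded planar set containing a disc of radius 2, and sites more than 1 apart must be asymptotically independent.

Making all pairs within distance $1-\epsilon$ asymptotically dependent then takes order $\epsilon^{-3/2}$ knots. The same requirement for groups of $m$ sites takes order $\epsilon^{-m}$ knots for every odd $m\ge3$, and $\exp\{\Theta(\epsilon^{-1/2})\}$ knots for groups of all sizes. On $D$ independent uniform stations, classifying every pair by its distance takes, with high probability, order $D$ kernels of arbitrary shape and $D^{6/5+o(1)}$ kernels with circular supports. Circular kernels therefore need more latent variables than there are stations. Our lower bounds for groups also limit the strength of joint tail dependence in any random field with continuous margins and the same range restriction.

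## 1 Introduction

The risk posed by an extreme weather event depends on how far it extends, so a model for a large region has to say which sites can be extreme together. Shi et al. (2024) call a model *scale aware* if distant sites are asymptotically independent while nearby sites may be asymptotically dependent. They obtain this behavior from a small number of heavy-tailed latent variables, 25 per year for 590 stations in their application. In this paper we ask how sharply such a model can separate near from distant.

Let $\{X(s):s\in\mathcal S\subset\mathbb R^2\}$ have continuous margins $F_s$. For a finite set $A$ of at least two sites, put

$$
\chi_A(u)=\frac{\Pr\{F_s(X(s))>u\text{ for all }s\in A\}}{1-u},\qquad \chi_A=\liminf_{u\to1}\chi_A(u).
$$

The set $A$ is asymptotically dependent (AD) if $\chi_A>0$, and asymptotically independent (AI) if $\chi_A(u)\to0$. A model that treats an AD set as AI underestimates its joint exceedance probability by a factor that diverges with the threshold.

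The mixture of Huser and Wadsworth (2019) has one scaling variable and assigns the same class to all pairs. Hazra et al. (2021) replace this variable by a combination of $K$ variables attached to compact kernels, which makes distant pairs AI. They observe that the process approaches stationarity as $K$ grows, and they select $K$ by cross-validation. Shi et al. (2024) add a spatially varying tail parameter and determine the class of a pair from the kernels it shares. Later work introduces a nugget that preserves tail dependence (Shi et al. 2026) and supports that are cut off at physical barriers (Wang and Shaby 2026). Stein (2014) studies the limits of low-rank Gaussian models, but we know of no published lower bound on the number of knots needed to prescribe the dependence class.

We turn the question into a covering problem. For pairs on a finite network, it is the problem of covering the edges of a graph by cliques (Erdős et al. 1966). Frieze and Reed (1995) find the order of this covering number for binomial random graphs. For random geometric graphs, Mitsche and Penrose (2020) study covers of the vertices, and Yamaji (2023) counts the maximal cliques. Neither result determines the covers needed here, although we borrow from Yamaji the use of opposite sectors of a thin annulus.

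Take the longest permitted range of AD as the unit of length, and suppose that the domain is bounded and contains a disc of radius 2. Our results are summarized below. Each entry is both a lower bound and a construction.

| Required to be AD | Kernel supports | Order of the number of knots |
|---|---|---|
| Pairs within $1-\epsilon$ | arbitrary, or discs | $\epsilon^{-3/2}$ |
| Pairs within $1-\epsilon$ | discs on a full lattice | $\epsilon^{-2}$ |
| Pairs within 1, among $D$ uniform stations | arbitrary | $D$ |
| Pairs within 1, among $D$ uniform stations | discs | $D^{6/5}$, up to a factor $(\log D)^{3/5}$ |
| Up to $m$ sites of diameter at most $1-\epsilon$, with $m\ge3$ odd | arbitrary | $\epsilon^{-m}$ |
| All finite sets of diameter at most $1-\epsilon$ | arbitrary | $\exp\{\Theta(\epsilon^{-1/2})\}$ |

The two rows on stations hold with probability tending to one.

## 2 Model

### 2.1 Construction

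Write $B(b,r)$ for the open disc with center $b$ and radius $r$. Throughout, $\mathcal S$ is a bounded Borel set containing $B(0,2)$. A *$K$-knot model* is a process of the form introduced by Shi et al. (2024),

$$
X(s)=R(s)^{\phi(s)}W(s),\qquad R(s)=\sum_{k=1}^K w_k(s)S_k. \tag{1}
$$

The $S_k$ are independent $\mathrm{Stable}(\alpha,1,\gamma_k,\delta)$ variables with $0<\alpha<1$ and $\delta\ge0$. The process $W$ is independent of them, has survival function $(1+x-\delta)^{-1}$ for $x\ge\delta$, and is AI at every pair of distinct sites. A transformed Gaussian process is the usual choice. The tail parameter $\phi>0$ and the kernels $w_k\ge0$ are arbitrary deterministic Borel functions with $\sum_kw_k=1$.

We call the model *radial* if each set $\{w_k>0\}$ is the intersection of the domain with a disc $B(b_k,r_k)$. The radii may differ. Normalized Wendland kernels give radial models.

The letters $c$ and $C$ denote positive constants that may depend on $\mathcal S$ and $m$. We write $f\asymp g$ if $cg\le f\le Cg$ in the limit under consideration.

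### 2.2 Dependence class of a group of sites

The class of a set of sites depends on the model only through the sets

$$
U_k=\{s\in\mathcal S: w_k(s)>0,\ \phi(s)>\alpha\},\qquad k=1,\dots,K.
$$

For pairs with $\phi\neq\alpha$, the following statement is the classification in Theorem 3 of Shi et al. (2024). We also need larger sets and the boundary value $\phi=\alpha$. All proofs are in the Appendix.

**Proposition 1.** *In a $K$-knot model, a finite set of at least two sites is AD if it is contained in some $U_k$, and is AI otherwise.*

**Remark 1.** Any cover of $\mathcal S$ by bounded open sets $O_1,\dots,O_K$ gives a model with continuous kernels and $U_k=O_k\cap\mathcal S$. Take $\phi$ constant and larger than $\alpha$, and take $w_k(s)$ proportional to the distance from $s$ to the complement of $O_k$.

Let $0<\epsilon<1$ and $2\le m\le\infty$. We say that a model has *resolution $\epsilon$ at order $m$* if

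* **(R1)** every pair of sites more than 1 apart is AI, and
* **(R2)** every finite set of between 2 and $m$ sites with diameter at most $1-\epsilon$ is AD.

Let $K_m(\epsilon)$ be the smallest $K$ for which such a $K$-knot model exists. By Proposition 1, (R1) says that every $U_k$ has diameter at most 1. Condition (R2) asks for no particular strength of dependence, so our lower bounds apply whatever positive values of $\chi_A$ one wishes to match.

## 3 Number of knots

### 3.1 Pairs of sites

Our first theorem bounds the share of pairs at a given lag that $K$ kernels can make AD. Circular supports attain the resulting order, provided that the knots are not placed on a single regular grid.

**Theorem 2.**

*(a) Suppose a $K$-knot model satisfies (R1), and let $\|z\|=1-\epsilon$. The set of $s$ for which $\{s,s+z\}$ is AD has area at most $K\ell(\epsilon)$, where*

$$
\ell(\epsilon)=\int_{1-\epsilon}^1\sqrt{1-x^2}\,dx\le\epsilon^{3/2}.
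$$

*(b) Let $\phi>\alpha$ everywhere, and place a kernel of radius $1/2$ at each point of*

$$
\Lambda_\epsilon=\Big(\tfrac{\epsilon}{4}\mathbb Z\times\tfrac{\sqrt\epsilon}{4}\mathbb Z\Big)\cup\Big(\tfrac{\sqrt\epsilon}{4}\mathbb Z\times\tfrac{\epsilon}{4}\mathbb Z\Big)
$$

*within distance $1/2$ of $\mathcal S$. This radial model has resolution $\epsilon$ at order 2. Consequently $K_2(\epsilon)\asymp\epsilon^{-3/2}$.*

*(c) Let $\epsilon\le1/4$. If a radial model with resolution $\epsilon$ at order 2 has its knots on a translated lattice, then the lattice has at least $(\sqrt3/2)\epsilon^{-2}$ points per unit area. A square lattice of spacing $\epsilon/2$ suffices.*

**Remark 2.** Part (a) holds on any Borel domain. Its constant is sharp, since disjoint discs of diameter 1 inside the domain give equality.

**Illustration 1.** The domain in Shi et al. (2024) measures 10 by 13 degrees, which we treat as planar coordinates. Their configuration with 41 kernels of radius 2 is AI beyond distance 4. North–south pairs at distance 3.6 have starting points filling an area of 94. After rescaling, Theorem 2(a) allows an area of at most $41\cdot16\,\ell(0.1)<19.3$ to be AD. Thus at most 21% of these pairs are AD, however 41 kernels with this range are shaped or placed. Reaching all of them takes more than 200 kernels. Their selected model has 25 kernels of radius 4, and the same calculation gives at most 31% at distance 7.6.

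### 3.2 Station networks

One might hope to do much better by prescribing the class only at the observed sites. Take a network of $D$ stations as the domain of (1). Call the model *exact* if two stations are AD precisely when they are at most 1 apart. Let $K^{\rm net}$ be the least number of knots in an exact model, and $K^{\rm rad}$ the least number in an exact radial model. The kernels may be chosen after the stations are seen.

**Theorem 3.** *Let the stations be independent and uniform on $\mathcal S$. With probability tending to one as $D\to\infty$,*

*(a) $cD\le K^{\rm net}\le3D$;*

*(b) $cD^{6/5}(\log D)^{-3/5}\le K^{\rm rad}\le CD^{6/5}$.*

**Remark 3.** Gridded data offer no saving in part (a). Let $z$ be a longest lag at which some pair is AD. If one $U_k$ contained two different pairs with lag $z$, offset by $d$, it would contain the lags $z\pm d$, and one of these is longer than $z$. An exact model thus needs a separate knot for each pair at lag $z$. On a square grid much wider than the range, this is nearly one knot per station.

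### 3.3 Groups of sites

Areal risk concerns more than two sites at a time. Suppose that a single event should be able to affect any group of sites that fits within the range. The number of knots then grows much faster.

**Theorem 4.** *As $\epsilon\to0$,*

*(a) $K_m(\epsilon)\asymp\epsilon^{-m}$ for each odd $m\ge3$;*

*(b) $c\,\epsilon^{-(m-1)}\le K_m(\epsilon)\le C\epsilon^{-m}$ for each even $m\ge4$;*

*(c) $\log K_\infty(\epsilon)\asymp\epsilon^{-1/2}$.*

**Remark 4.** No number of radial kernels gives resolution $\epsilon<1-\sqrt3/2$ at order 3. An equilateral triangle of side $1-\epsilon$ centered at the origin fits in no disc of radius $1/2$, and the proof of Theorem 2(c) excludes larger discs there. The upper bounds in (a) and (b) use slightly rounded Reuleaux polygons instead. They rest on Lemma 6, which shows in particular that, for odd $m\geq3$, any $m$ points of diameter at most 1 lie in a Reuleaux polygon of width 1 with at most $m$ vertices.

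The configurations behind Theorem 4 also constrain processes that have no knots at all. Such a process may make every small group AD, but the dependence in some groups must be very weak.

**Corollary 5.** *Let $X$ be any random field on $\mathcal S$ with continuous margins that satisfies (R1). Let $\underline\chi_m(\epsilon)$ be the infimum of $\chi_A$ over the sets in (R2). For small $\epsilon$, with constants that do not depend on $X$,*

$$
\underline\chi_m(\epsilon)\le C\epsilon^{m-1}\quad(m\ge4\text{ even}),\qquad \underline\chi_\infty(\epsilon)\le\exp(-c\,\epsilon^{-1/2}).
$$

*Conversely, for each small $\epsilon$ there are models (1) satisfying (R1) with $\underline\chi_m(\epsilon)\ge c\,\epsilon^m$, and with $\underline\chi_\infty(\epsilon)\ge\exp(-C\epsilon^{-1/2})$.*

## 4 Discussion

We have shown that a model with $K$ fixed knots can locate the change from AD to AI only within a band of relative width of order $K^{-2/3}$. Discs on a full lattice achieve $K^{-1/2}$, and the two stretched grids of Theorem 2 attain the optimal order without changing the form of the likelihood. For triples the best width is of order $K^{-1/3}$, and for groups of all sizes it is of order $(\log K)^{-2}$. No choice of $\phi$ or $W$ improves these rates. Within the band, pairs at the same distance can have different classes even when $\phi$ is constant and $W$ is stationary and isotropic. This matters when a fitted pattern is read as evidence of non-stationarity.

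A sharp range is an idealization, and our results concern the limiting class, not the quality of fit at a finite threshold. The pairwise bounds also use the fact that the kernels are fixed. Processes with randomly located discs, such as those of Krupskii and Huser (2023), can have a sharp pairwise range, although Corollary 5 still applies to them.

Two gaps remain. For even $m\ge4$ we have only placed the exponent between $m-1$ and $m$, and the bounds in Theorem 3(b) differ by a factor $(\log D)^{3/5}$.

# Appendix

## A Technical proofs

### A.1 Proof of Proposition 1

In this proof, constants may depend on the model and on $A=\{s_1,\dots,s_m\}$. A subscript $j$ denotes evaluation at $s_j$. Put

$$
a_j=\phi_j/\alpha,\qquad T_k=S_k^\alpha,\qquad M=\max_kT_k,\qquad M_j=\max\{T_k:w_k(s_j)>0\}.
$$

Each of $T_k$, $M$ and $W_j$ has a survival function of order $1/x$, and

$$
cM_j^{a_j}W_j\le X_j\le M_j^{a_j}W_j .
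$$

Let $E_j=\{X_j>x_j\}$ have probability $1/n$, and let $n\to\infty$. By Proposition 1 of Shi et al. (2024), $\Pr(X_j>x)$ has order $x^{-1}$, $x^{-1}\log x$ or $x^{-1/a_j}$ according as $a_j<1$, $a_j=1$ or $a_j>1$. Hence $x_j$ has order $n$, $n\log n$ or $n^{a_j}$, respectively.

Suppose $A\subset U_k$. Choose $\lambda>0$ with $\Pr(\min_jW_j>\lambda)>0$. For large $C$, the event $\{T_k>Cn,\ \min_jW_j>\lambda\}$ implies every $E_j$ and has probability of order $1/n$. So $A$ is AD.

Now suppose that $A$ lies in no $U_k$. Conditioning on $W_j$ and on $M$, respectively, gives

$$
\begin{aligned}
\Pr(E_j,\,W_j>\lambda)&\le Cn^{-1}\,\mathbb E(W_j^{1/a_j};\,W_j>\lambda)&&\text{if }a_j>1,\\
\Pr(E_j,\,M>\lambda)&\le Cn^{-1}\,\mathbb E(M^{a_j};\,M>\lambda)&&\text{if }a_j<1.
\end{aligned}
$$

Both expectations tend to zero as $\lambda\to\infty$. Given $\theta>0$, we can therefore choose $c$ and $C$ so that the following hold for all $j$, outside an event of probability at most $\theta/n$:

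* $M\le Cn$ and $W_j\le Cn$;
* if $a_j>1$, then $E_j$ implies $M_j>cn$;
* if $a_j<1$, then $E_j$ implies $W_j>cn$.

It suffices to show that the rest of $\bigcap_jE_j$ has probability $o(1/n)$.

If all $a_j>1$, no kernel is positive on the whole of $A$. Two different $T_k$ must then exceed $cn$, which has probability $O(n^{-2})$.

Otherwise let $a_i\le1$ be the smallest exponent, and take any $j\ne i$. There are four cases.

1. If $a_j>1$, then $M>cn$ and $W_i\ge x_i/(Cn)^{a_i}\to\infty$. Independence gives probability $o(1/n)$.
2. If $a_j<1$, then $W_i>cn$ and $W_j>cn$. This has probability $o(1/n)$ because $W$ is AI.
3. If $a_i<1=a_j$, then $W_i>cn$ and $M\ge x_j/(Cn)\to\infty$. Independence again gives $o(1/n)$.
4. If $a_i=a_j=1$, put $V=\min(W_i,W_j)$ and $y=\min(x_i,x_j)\asymp n\log n$. Since $\Pr(V>v)=o(1/v)$,

$$
\Pr(E_i\cap E_j)\le\Pr(MV>y)\le \mathbb E\min(1,CV/y)=\frac Cy\int_0^{y/C}\Pr(V>v)\,dv=o\Big(\frac{\log y}{y}\Big).
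$$

The last expression is $o(1/n)$. ∎

### A.2 Proof of Theorem 2

(a) We adapt the usual proof of the isodiametric inequality. Let $U$ be the closure of $U_k$, and put $G=U\cap(U-z)$. For $x,y\in G$, the points $x,y,x+z,y+z$ lie in $U$, so $\|x-y\pm z\|\le1$. Thus $(G-G)/2$ lies in the intersection of the closed discs of radius $1/2$ about $\pm z/2$. This intersection has area $\ell(\epsilon)$.

By the Brunn–Minkowski inequality, the area of $G$ is at most that of $(G-G)/2$. Sum over $k$ and apply Proposition 1. Finally, $\ell(\epsilon)\le\int_0^\epsilon\sqrt{2y}\,dy\le\epsilon^{3/2}$.

(b) Unions of stretched grids are a classical device for meeting thin convex sets (Bambah and Woods 1971). Condition (R1) is immediate. Consider the sites $o\pm z/2$ with $\|z\|\le1-\epsilon$. By symmetry assume $|z_2|\le|z_1|$, and read $z_2/z_1$ as 0 if $z=0$. Choosing the second coordinate first, we find a point $o+d$ of the first grid with

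$$
|d_2|\le\sqrt\epsilon/8,\qquad |d_1+d_2z_2/z_1|\le\epsilon/8 .
$$

Then $|\langle d,z\rangle|\le\epsilon/8$ and $|d_1|\le\sqrt\epsilon/4$, so

$$
\|d\pm z/2\|^2\le\frac{1-\epsilon}4+\frac\epsilon8+\frac{5\epsilon}{64}<\frac14 .
$$

This proves (R2), and the case $z=0$ shows that the kernels cover $\mathcal S$. There are $O(\epsilon^{-3/2})$ of them. Conversely, (R2) makes $\{s,s+z\}$ AD for every $s\in B(0,1)$ when $\|z\|=1-\epsilon$. Part (a) then gives $K_2(\epsilon)\ge\pi\epsilon^{-3/2}$.

(c) We use the following observation here and in Section A.3.

> **(S)** Let $r\le0.55$. If a disc of radius at least $r$ contains a point $x\in B(0,0.9)$, shrinking it towards $x$ gives a disc of radius $r$ that lies in both the original disc and $B(0,2)$.

By (R2) and Proposition 1, $\phi>\alpha$ throughout $B(0,2)$. By (S) and (R1), every kernel meeting $B(0,0.9)$ therefore has radius at most $1/2$.

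Let the lattice have cell area $V$. Its shortest nonzero vector has length at most $(2V/\sqrt3)^{1/2}$. The knots thus lie on parallel lines with spacing at least $(\sqrt3V/2)^{1/2}$.

Suppose this spacing exceeds $\epsilon$. Then some $o$ with $\|o\|\le\epsilon$ is more than $\epsilon/2$ from every line. Take $z$ perpendicular to the lines with $\|z\|=1-\epsilon$. A disc of radius at most $1/2$ that contains $o\pm z/2$ has its center $b$ in the strip $|\langle b-o,z/\|z\|\rangle|\le\epsilon/2$. This strip contains no knot, contradicting (R2). Hence $V\le2\epsilon^2/\sqrt3$.

A square lattice of spacing $\epsilon/2$ has a point at distance less than $\epsilon/2$ from every midpoint, so discs of radius $1/2$ on it suffice. ∎

### A.3 Proof of Theorem 3

We write *whp* for "with probability tending to one". Call two sets of sites *incompatible* if their union has diameter greater than 1. Under (R1), pairwise incompatible AD sets need separate knots. This is the fooling set argument of communication complexity (Kushilevitz and Nisan 1997).

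**(a)** For each station, cut the closed upper half of the unit disc around it into three closed sectors of angle $\pi/3$. Each sector has diameter 1, and every pair within distance 1 lies in a sector of its lower station. Kernels supported on these sectors give $K^{\rm net}\le3D$.

For the lower bound, put $\beta=D^{-1/3}$. Consider the boxes

$$
Q_{ij}=(4i\beta^2,4j\beta)+[0,\beta^2]\times[0,\beta],\qquad Q'_{ij}=Q_{ij}+(1-2\beta^2,0),
$$

for the integers $i,j$ with $Q_{ij}\subset[0,1/2]^2$. There are order $D$ such indices, and each box has area $1/D$.

The squared distance between a point of $Q_{ij}$ and a point of $Q'_{ij}$ is at most $(1-\beta^2)^2+\beta^2<1$. Now let $(i',j')\neq(i,j)$ with $i'\ge i$, and take $x\in Q_{ij}$ and $y\in Q'_{i'j'}$. If $i'>i$, their first coordinates differ by at least $1+\beta^2$. If $i'=i$, then $\|x-y\|^2\ge(1-3\beta^2)^2+9\beta^2>1$.

Each index for which both boxes contain a station thus supplies an AD pair, and these pairs are pairwise incompatible. The probability that both boxes are occupied tends to a positive constant, so the number of such indices has mean of order $D$. Moving one station changes this number by at most 1. The bounded differences inequality now gives $K^{\rm net}\ge cD$ whp.

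**(b)** In either $\mathcal S$ or $B(0,0.9)$, the number of pairs of stations with distance in $[1-\epsilon,1]$ has mean of order $D^2\epsilon$ and variance $O(D^2\epsilon+D^3\epsilon^2)$. If $\epsilon\to0$ and $D^2\epsilon\to\infty$, this number is therefore of order $D^2\epsilon$ whp.

For the upper bound, use Theorem 2(b) with $\epsilon=D^{-4/5}$. Add a disc of radius $1/2$ at the midpoint of each pair with distance in $(1-\epsilon,1)$. Almost surely no distance equals 1, so the model is exact. It has $O(\epsilon^{-3/2}+D^2\epsilon)=O(D^{6/5})$ knots whp.

For the lower bound, take $\epsilon=(D^{-2}\log D)^{2/5}$, so that

$$
D^2\epsilon^{5/2}=\log D,\qquad D\epsilon^{3/2}=D^{-1/5+o(1)}.
$$

Call a pair of stations *critical* if it lies in $B(0,0.9)$ and has distance in $[1-\epsilon,1]$. We show that whp, in every exact radial model, each kernel contains $O(\log D)$ critical pairs. This gives

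$$
K^{\rm rad}\ge cD^2\epsilon/\log D=cD^{6/5}(\log D)^{-3/5}.
$$

Let $\mathcal G=\epsilon\mathbb Z^2\cap B(0,2)$, which has $O(D^{8/5})$ points. By the standard coupling, the sample whp contains a uniform Poisson process of total mean $D/2$ and is contained in one of total mean $2D$.

*Step 1: large discs contain distant pairs.* Put $t=L\epsilon$, where $L$ is a large constant. Let $b\in\mathcal G$ satisfy $B(b,1/2+t)\subset B(0,2)$. Cut the annulus $1/2+t/2\le\|x-b\|<1/2+t$ into $2N$ equal sectors, where $N=\lceil\pi/\sqrt t\rceil$. Projecting onto their common bisector shows that points in opposite sectors are at distance at least

$$
(1+t)\cos(\sqrt t/2)\ge(1+t)(1-t/8)>1 .
$$

For the smaller Poisson process, the sector counts are independent with mean $\lambda\asymp Dt^{3/2}=o(1)$. The probability that no two opposite sectors are both occupied is

$$
\{1-(1-e^{-\lambda})^2\}^N\le\exp(-cD^2t^{5/2})=D^{-cL^{5/2}},
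$$

where $c$ does not depend on $L$. Fix $L$ so that this is at most $D^{-2}$, and take a union bound over $\mathcal G$. Then whp every disc of radius $1/2+(L+1)\epsilon$ inside $B(0,2)$ contains two stations more than 1 apart.

Also, whp each station in $B(0,2)$ has another station within distance 1. An exact model then has $\phi>\alpha$ at all of them. By (S), every kernel containing a critical pair has radius less than $1/2+(L+1)\epsilon$.

*Step 2: the remaining discs contain few critical pairs.* Now put $t=(L+2)\epsilon$. Each kernel containing a critical pair lies in $B(b,1/2+t)$ for some $b\in\mathcal G$. If $b+x$ and $b+y$ form a critical pair in this disc, then

$$
\|x\|,\|y\|\ge\tfrac12-2t,\qquad \|x+y\|^2=2\|x\|^2+2\|y\|^2-\|x-y\|^2\le7t .
$$

Cut the annulus $1/2-2t\le\|x\|<1/2+t$ into $2\lceil\pi/\sqrt t\rceil$ equal sectors. Say that two sectors *face* each other if they contain points $x,y$ with $\|x+y\|^2\le7t$. Each sector faces a bounded number of others, and none faces itself. The facing pairs therefore split into a bounded number of matchings.

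For the larger Poisson process, each sector count has mean at most $\mu=CD\epsilon^{3/2}$. A count is at least 20 with probability at most $\mu^{20}=D^{-4+o(1)}$. There are $O(D^2)$ sectors over all $b\in\mathcal G$, so whp every count is below 20.

Within one matching, the number of pairs with both sectors occupied is a sum of independent indicators. Its mean is $O(\epsilon^{-1/2}\mu^2)=O(\log D)$. By Chernoff's bound, it exceeds a large multiple of $\log D$ with probability at most $D^{-2}$. Take a union bound over the matchings and over $\mathcal G$. Each occupied facing pair accounts for at most $20^2$ critical pairs, so whp every one of these discs contains $O(\log D)$ critical pairs. ∎

### A.4 Enclosing a finite set in a Reuleaux polygon

Enclosing a polygon in a Reuleaux polygon of the same diameter goes back to Reinhardt (1922). We need a precise bound on the number of vertices, which we obtain from a deformation of the kind used by Blaschke (1915).

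Put $e(t)=(\cos t,\sin t)$. Let $\mathcal H_n$ be the set of $C^1$ functions $h$ on $\mathbb R$ such that $h(t)+h(t+\pi)=1$ and $\varrho=h''+h$ is a $\{0,1\}$-valued step function with exactly $n$ jumps modulo $\pi$. We call the jumps *switches*. These functions are the support functions of the Reuleaux polygons of width 1 with $n$ vertices.

Since $\varrho(t+\pi)=1-\varrho(t)$, the number $n$ is odd. Between switches, $h=\langle v,e\rangle+\varrho$ for a constant vector $v$. This vector has period $\pi$ and jumps by $\pm e(t_i)$ at the switch $t_i$, with alternating signs. Hence $n$ consecutive switches satisfy

$$
\sum_{i=1}^n(-1)^ie(t_i)=0, \tag{2}
$$

and in particular $n\ge3$. We also recall that any $C^1$ solution of $\psi''+\psi=g$, for a step function $g$, satisfies

$$
\psi(t)=\psi(\tau)\cos(t-\tau)+\psi'(\tau)\sin(t-\tau)+\int_\tau^t\sin(t-r)g(r)\,dr. \tag{3}
$$

If $g\ge0$ between $\tau$ and $t$, and $|t-\tau|\le\pi$, the last term is nonnegative.

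Say that $h$ *encloses* a set $P$ if $\psi_p=h-\langle p,e\rangle\ge0$ for every $p\in P$.

**Lemma 6.** *Let $m\ge2$, and let $P$ consist of at most $m$ points and have diameter at most 1. Then $P$ is enclosed by some $h\in\mathcal H_n$, where either $n\le m$, or $n=m+1$ and $0$ is a switch. The second case can occur only if $m$ is even.*

*Proof.* We may assume that $P$ has at least two points. Dilating $P$ about one of them only enlarges its convex hull, so we may also assume that its diameter is 1. Choose $p_\pm\in P$ and $\theta_0$ with $p_+-p_-=e(\theta_0)$.

*Step 1: an enclosing function exists.* Let $\Omega$ be the intersection of the closed unit discs centered at the points of $P$. It has nonempty interior and is bounded by finitely many unit arcs. Its support function $h_\Omega$ is therefore $C^1$, and $h_\Omega''+h_\Omega$ is a $\{0,1\}$-valued step function. Since $P\subset\Omega$,

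$$
\langle p,e\rangle\le h_\Omega\le\langle p,e\rangle+1\qquad(p\in P).
$$

Set $h=h_\Omega$ on $[\theta_0,\theta_0+\pi)$, and extend it by $h(t+\pi)=1-h(t)$. The extension satisfies the same inequalities. In particular it lies between $\langle p_+,e\rangle$ and $\langle p_-,e\rangle+1$, which are tangent at $\theta_0$. So $h$ is $C^1$ at $\theta_0$, and hence at every junction. It belongs to some $\mathcal H_n$ and encloses $P$.

*Step 2: each point touches at most one block.* Let $h\in\mathcal H_n$ enclose $P$, and call a zero of $\psi_p$ a *contact* of $p$. At a contact $\tau$ we have $\psi_p'(\tau)=0$. By (3), a value $t$ with $|t-\tau|\le\pi$ is another contact precisely when $\varrho=0$ between $\tau$ and $t$. Modulo $2\pi$, the contact set of $p$ is therefore empty, or a single point inside an open interval where $\varrho=1$, or the closure of a maximal interval where $\varrho=0$.

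A *block* is an interval $(\tau_1,\tau_3]$, where $\tau_1<\tau_2<\tau_3$ are consecutive switches, $\varrho=1$ on $(\tau_1,\tau_2)$ and $\varrho=0$ on $(\tau_2,\tau_3)$. The $n$ blocks partition the circle $\mathbb R/2\pi\mathbb Z$, and each $p$ has contacts in at most one of them. Call a block *free* if it contains no contact. At least $n-m$ blocks are free.

*Step 3: the switches of a free block can be advanced.* Let $(\tau_1,\tau_3]$ be free. Since $n\ge3$, we have $\tau_3-\tau_1<\pi$. Thus $e(\tau_1)$ and $e(\tau_3)$ are linearly independent, and $e(\tau_2)$ is a combination of them with positive coefficients. The implicit function theorem gives $\tau_i'>\tau_i$, arbitrarily close to $\tau_i$, such that

$$
g=\mathbf 1_{(\tau_1,\tau_1')}-\mathbf 1_{(\tau_2,\tau_2')}+\mathbf 1_{(\tau_3,\tau_3')}\qquad\text{satisfies}\qquad\int g(r)e(r)\,dr=0 .
$$

Let $\Delta''+\Delta=g$ with $\Delta(\tau_1)=\Delta'(\tau_1)=0$. By (3), $\Delta$ vanishes outside $[\tau_1,\tau_3']$ and tends uniformly to zero as $\tau_i'\to\tau_i$. Applying (3) from the two ends shows that $\Delta\ge0$ on $[\tau_1,\tau_2]$ and on $[\tau_2',\tau_3']$. On the interval between these, $\Delta''=-1-\Delta<0$, so $\Delta\ge0$ there as well.

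Define $\tilde h(t)=h(t)-\Delta(t)+\Delta(t-\pi)$ on $[\tau_1,\tau_1+2\pi]$, and extend it periodically. Then $\tilde h\in\mathcal H_n$. Modulo $\pi$, its switches are those of $h$ with each $\tau_i$ replaced by $\tau_i'$.

We check that $\tilde h$ encloses each $p\in P$. Modulo $2\pi$, it is smaller than $h$ only within $[\tau_1,\tau_3']$. If $\psi_p(\tau_1)>0$, then $\psi_p>0$ on $[\tau_1,\tau_3]$ because the block is free, and a small enough move preserves the inequality. If $\psi_p(\tau_1)=0$, then $\tilde h-\langle p,e\rangle$ vanishes at $\tau_1$ together with its derivative. By (3) it is nonnegative on the whole circle.

*Step 4: an extremal choice.* Let $n$ be the least number for which some $h\in\mathcal H_n$ encloses $P$, and suppose that $n>m$. Fix an angle $\theta$. Describe each enclosing $h\in\mathcal H_n$ by $h(\theta)$, $h'(\theta)$, representatives $\theta\le t_1<\dots<t_n\le\theta+\pi$ of its switches modulo $\pi$, and the value of $\varrho$ just after $t_1$.

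The set of these descriptions is bounded, by (3) and the inequalities $\langle p,e\rangle\le h\le\langle p,e\rangle+1$. It is also closed. Indeed, by (3) a limit describes an enclosing function, and if two switches merged modulo $\pi$, that function would have fewer than $n$ switches.

Choose a description that maximizes $\sum_it_i$. By Step 3, every free block has one of its three switches congruent to $\theta$ modulo $\pi$. There is at least one free block. Taking $\theta=0$ therefore gives an enclosing function in $\mathcal H_n$ with a switch at 0.

It remains to show that $n\le m+1$. Take $\theta=\theta_0$. Since $\psi_{p_+}(\theta_0)+\psi_{p_-}(\theta_0+\pi)=0$, both $\theta_0$ and $\theta_0+\pi$ are contacts. Neither can be the switch $\tau_2$ or $\tau_3$ of a free block, so every free block has $\tau_1\equiv\theta_0\pmod\pi$. But $\varrho$ jumps upwards at no more than one of $\theta_0$ and $\theta_0+\pi$. Hence at most one block is free, and $n-m\le1$. ∎

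### A.5 Proof of Theorem 4

**Upper bounds in (a) and (b).** Let $\epsilon\le1/2$. Let $A\subset\mathcal S$ be nonempty, with at most $m$ points and diameter at most $1-\epsilon$. Apply Lemma 6 to $P=A/(1-\epsilon)$. The resulting $h(0)$ and $h'(0)$ are bounded by a constant that depends only on $\mathcal S$.

At any solution of (2) with $n$ odd, the vectors $e(t_1),\dots,e(t_{n-1})$ are not all parallel. Otherwise all $n$ vectors would be parallel, and an odd number of signs would sum to zero. The solutions of (2) therefore form a closed smooth submanifold of $\mathbb R^n$ of dimension $n-2$. Those with $t_n=\pi$ form one of dimension $n-3$.

In both cases of Lemma 6, the parameters $(h(0),h'(0),t_1,\dots,t_n)$, with $t_i\in[0,\pi]$, thus lie in a fixed compact subset of a manifold of dimension at most $m$. There are finitely many choices of $n$ and of the value of $\varrho$ after $t_1$. For each choice, (3) shows that $h$ is a Lipschitz function of the parameters in the supremum norm.

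We can therefore choose $O(\epsilon^{-m})$ functions $h_k\in\bigcup_n\mathcal H_n$ such that every $h$ arising above satisfies $\sup|h-h_k|<\epsilon/2$ for some $k$. Put

$$
O_k=\{y:\langle y,e(t)\rangle<(1-\epsilon)h_k(t)+\epsilon/2\ \text{ for all }t\}.
$$

These sets are open. They have width at most 1 in every direction, and so have diameter at most 1. Every $A$ as above lies in one of them. Remark 1 and Proposition 1 give $K_m(\epsilon)\le C\epsilon^{-m}$.

**Lower bounds in (a) and (b).** Since $K_m\ge K_{m-1}$, it suffices to treat odd $m$. Take the regular $m$-gon of diameter 1 centered at the origin. List its vertices in the cyclic order given by its longest diagonals. Consecutive vertices are then at distance 1, all other distances are less than 1, and consecutive diagonals are not parallel.

Let $\mathcal V$ be the set of configurations $v=(v_1,\dots,v_m)$ in a small neighborhood of this one for which each $z_i=v_{i+1}-v_i$ has length 1, with indices modulo $m$. A linear relation between the gradients of these $m$ constraints would give $\lambda_{i-1}z_{i-1}=\lambda_iz_i$ for every $i$, which forces all $\lambda_i=0$. So $\mathcal V$ is a manifold of dimension $m$. Each of its members has diameter 1.

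Let $v,v'\in\mathcal V$ have a union of diameter at most $1+\tau$. Put $d_i=v_i'-v_i$ and $d=\max_i\|d_i\|$. The three relations

$$
\|z_i+d_{i+1}\|\le1+\tau,\qquad\|z_i-d_i\|\le1+\tau,\qquad\|z_i+d_{i+1}-d_i\|=1
$$

give, respectively,

$$
\langle d_{i+1},z_i\rangle\le\tau,\qquad\langle d_i,z_i\rangle\ge-\tau,\qquad 0\le\langle d_i,z_i\rangle-\langle d_{i+1},z_i\rangle\le2d^2 .
$$

Both inner products are thus at most $\tau+2d^2$ in absolute value. The vectors $z_{i-1}$ and $z_i$ are uniformly far from parallel, so $d\le C(\tau+2d^2)$. If the neighborhood is small enough, it follows that $d\le2C\tau$.

Since $\mathcal V$ has dimension $m$, it contains at least $c\,\epsilon^{-m}$ configurations at mutual distances $d>4C\epsilon$. The union of any two has diameter greater than $1+2\epsilon$. Scale all of them by $1-\epsilon$. For $\epsilon\le1/2$ we obtain $c\,\epsilon^{-m}$ pairwise incompatible sets, each with $m$ sites and diameter $1-\epsilon$. Hence $K_m(\epsilon)\ge c\,\epsilon^{-m}$.

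**Part (c).** The lower bound is a deterministic version of the antipodal construction in Yamaji (2023). Let $\epsilon\le1/8$ and $N=\lfloor(2\epsilon)^{-1/2}\rfloor$. For $\sigma\in\{-1,1\}^N$, put

$$
A_\sigma=\Big\{\Big(\sigma_i\epsilon\pm\frac{1-\epsilon}2\Big)e(\pi i/N):i=1,\dots,N\Big\}.
$$

The two points with the same $i$ are at distance $1-\epsilon$. All points have norm at most $(1+\epsilon)/2$, so points with different $i$ are at distance at most

$$
(1+\epsilon)\cos\frac{\pi}{2N}\le(1+\epsilon)(1-N^{-2})\le1-\epsilon .
$$

If $\sigma_i\ne\sigma_i'$, then $A_\sigma\cup A_{\sigma'}$ contains both of the points $\pm\frac{1+\epsilon}2e(\pi i/N)$. The sets $A_\sigma$ are therefore pairwise incompatible, and $K_\infty(\epsilon)\ge2^N$.

For the upper bound we use the theorem of Bronshtein (1976): in the Hausdorff metric, the compact convex subsets of a fixed planar disc have an $\eta$-net with at most $\exp(C\eta^{-1/2})$ members. Take a disc containing $\mathcal S$. Its compact convex subsets of diameter at most $1-\epsilon$ then have an $\epsilon/3$-net, chosen among themselves, with at most $\exp(C\epsilon^{-1/2})$ members. The open $\epsilon/2$-neighborhoods of these members have diameter at most 1. The convex hull of any finite set of sites of diameter at most $1-\epsilon$ lies in one of them. Remark 1 completes the proof. ∎

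### A.6 Proof of Corollary 5

Let $A_1,\dots,A_J$ be one of the pairwise incompatible families in Section A.5. For even $m$ use the family with $m-1$ sites, so that $J\ge c\,\epsilon^{-(m-1)}$. For $m=\infty$ use the sets $A_\sigma$, so that $J=2^N$.

For small $\epsilon$, and a small enough neighborhood $\mathcal V$, all these sites lie in $B(0,2/3)$. Each $A_l\cup\{0\}$ is therefore one of the sets in (R2).

Let $E_l$ be the event that $F_s(X(s))>u$ for every $s\in A_l\cup\{0\}$. All $E_l$ are contained in the exceedance event at the origin. By (R1), $\Pr(E_l\cap E_{l'})=o(1-u)$ for $l\ne l'$. Bonferroni's inequality gives

$$
\sum_{l=1}^J\chi_{A_l\cup\{0\}}(u)\le1+o(1).
$$

Hence $\chi_{A_l\cup\{0\}}\le1/J$ for some $l$, which proves both upper bounds.

For the converse, take one of the covers $O_1,\dots,O_K$ in Section A.5. Let $\nu(s)\le K$ be the number of these sets that contain $s$. Put $w_k=\mathbf 1_{O_k}/\nu$, $\gamma_k=1$, $\delta=1$ and $\phi=2\alpha$. This model satisfies (R1). The process $W$ has standard Pareto margins, so $W\ge1$ and $\mathbb E(W^{1/2})=2$.

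The tail of $R(s)^{2\alpha}$ is regularly varying with index $-1/2$, and $W(s)$ has a finite moment of order greater than $1/2$. Breiman's (1965) lemma and the tail of a sum of independent Stable variables give

$$
\Pr\{X(s)>x\}\sim2\Pr\{R(s)^{2\alpha}>x\}\sim2\nu(s)\Pr\big[\{S_1/\nu(s)\}^{2\alpha}>x\big].
$$

If $A\subset O_k$, then $X(s)\ge\{S_k/\nu(s)\}^{2\alpha}$ for each $s\in A$. The event that this lower bound exceeds the $u$-quantile of $X(s)$ has probability asymptotic to $(1-u)/\{2\nu(s)\}$. These events are nested, since each says that $S_k$ exceeds a level. Hence $\chi_A\ge1/(2K)$, and the bounds on $K$ in Theorem 4 give the result. ∎
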